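# The Washout Time of Strongly Driven Sign Reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the recurrent kernel limit, a reservoir with sign activation is chaotic at every input strength. A finite reservoir has finitely many states, however, and two copies that meet once never separate. We ask whether they meet, and when. We consider $N$ neurons with fixed Gaussian weights, driven by independent inputs on the unit sphere in dimension $d\ge2$. Let $\sigma$ be the ratio of input to recurrent weight scales, and let $K=4N/(\pi^2\sigma^2)$. Assume that $\sigma$ and $K$ are large and that $K\le\frac1{20}d\log\sigma$. We prove that, with high probability, all initial states merge exactly. Up to a power of $\log\sigma$, this takes $e^{(\kappa+o(1))K}$ steps, where $\kappa$ is the value of an explicit variational problem (numerically, $\kappa\approx0.81$). Two separated initial states need just as long. In this range, a sign reservoir run for $T$ steps has a stability frontier at $\sigma\approx0.57\sqrt{N/\log T}$.

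## I. Introduction

Reservoir Computing (RC) drives a fixed random recurrent network with a signal and trains only a linear readout [1]. The method requires the state to forget its initial condition. The steps discarded while this happens are called the washout.

Dong, Börve, Rafayelyan and Unser [2] studied this requirement through the recurrent kernel (RK), the limit of infinitely many neurons. They found a frontier between stability and chaos for the erf and ReLU activations. For the sign activation they found none: two copies always settle at a positive squared distance $l$. A strong input makes $l$ small but never zero.

This raises a question specific to the sign function. At finite size, the distance counts the neurons on which the copies disagree, and zero is an absorbing value. Does the count ever reach zero? If it does, is the waiting time determined by $l$?

The closest earlier answers are heuristic. Keup et al. [3] argued that a finite binary network stops being chaotic when its predicted residual distance falls below one neuron. For networks without input, Bastolla and Parisi [4] and Toyoizumi and Huang [5] predicted exponentially long cycles from rare coincidences between states. They treat the distance as a Markov chain, as in the annealed approximation of [6], where weights are redrawn at each step.

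Rigorous theories for a fixed Gaussian matrix cover logarithmically many steps in general [7], and almost linearly many in special models [8]. They describe typical trajectories. Here we need the probability of a rare event, over times that may be exponential in $N$.

In this paper we determine the exponent of the washout time for strong inputs, under a lower bound on the input dimension. The weights are drawn once and reused. To our knowledge, neither exact merging nor its exponent had been proved in this regime.

Section II describes the model and defines the exponent. Section III states the results, and Section IV discusses their limits. The proofs are in the appendices.

## II. Theoretical Background

### A. Reservoir Computing

*1) Definition.* The state evolves by

$$\mathbf x^{(t+1)}=\frac1{\sqrt N}\operatorname{sign}\big(\mathbf W_r\mathbf x^{(t)}+\mathbf W_i\mathbf i^{(t)}\big),\tag{1}$$

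with $\operatorname{sign}(0)=1$. The matrices $\mathbf W_r\in\mathbb R^{N\times N}$ and $\mathbf W_i\in\mathbb R^{N\times d}$ have independent $\mathcal N(0,\sigma_r^2)$ and $\mathcal N(0,\sigma_i^2)$ entries. As in [2], the inputs are uniform on the unit sphere, independent of each other and of the weights. Only the ratio $\sigma=\sigma_i/\sigma_r$ matters.

*2) Stability.* Fix two unit vectors $\mathbf x_1^{(0)},\mathbf x_2^{(0)}$ at distance at least $2/\sigma$. For large $\sigma$, independent normalized Gaussian vectors satisfy this with probability exponentially close to one. Run both with the same weights and inputs, and set

$$L^{(t)}=\big\|\mathbf x_1^{(t)}-\mathbf x_2^{(t)}\big\|^2,\qquad \tau=\min\{t:L^{(t)}=0\}.$$

The *washout time* $\tau_*$ is the first time at which the state is the same for every initial condition in $\mathbb R^N$. Thus $\tau\le\tau_*$.

### B. Recurrent Kernels

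*1) Stability.* In the RK limit, $L^{(t)}$ tends to a value $l>0$, with $l\sim16/(\pi^2\sigma^2)$ as $\sigma\to\infty$ [2]. Each disagreeing neuron contributes $4/N$ to $L^{(t)}$. The predicted number of such neurons is therefore asymptotic to

$$K=\frac{4N}{\pi^2\sigma^2}.\tag{2}$$

*2) Finite-size fluctuations.* Suppose that $aK$ neurons disagree. If the weights were redrawn, the next count would be approximately Poisson with mean $K\sqrt a$. It would be at most $bK$ with probability about $e^{-KJ(a,b)}$, where

$$J(a,b)=\begin{cases}\sqrt a-b+b\log(b/\sqrt a),&0\le b<\sqrt a,\\0,&b\ge\sqrt a.\end{cases}\tag{3}$$

This function is continuous, nondecreasing in $a$, and nonincreasing in $b$. We call $\sum_tJ(z_t,z_{t+1})$ the *action* of a sequence, and define

$$\kappa=\inf\Big\{\sum_{t<M}J(z_t,z_{t+1}):\ M\ge1,\ z_t\in[0,1],\ z_0=1,\ z_M=0\Big\}.\tag{4}$$

Every such sequence crosses $1/4$, so $0<J(\frac14,\frac14)\le\kappa\le J(1,0)=1$.

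Solving the stationarity equations numerically gives $\kappa\approx0.81$, along a sequence ending in $0.89,\,0.79,\,0.61,\,0.33,\,0$. The proofs do not use this numerical value.

## III. Results

### A. Washout time

We work in the range

$$d\ge2,\qquad \sigma\ge C_0,\qquad C_0\le K\le\tfrac1{20}\,d\log\sigma.\tag{5}$$

**Proposition 1.** *For every $\varepsilon\in(0,1)$ there is $C_0$ such that, under (5), with probability at least $1-1/K$ over weights and inputs,*

$$e^{(\kappa-\varepsilon)K}\ \le\ \tau\ \le\ \tau_*\ \le\ e^{(\kappa+\varepsilon)K}(\log\sigma)^4.\tag{6}$$

*Moreover, with probability at least $1-1/K$ over the weights, $\tau_*$ is finite for almost every input sequence.*

Two cases illustrate the range.

- **Fixed gain.** Fix a large $\sigma$ and let $N\to\infty$ with $d\ge9N/(\sigma^2\log\sigma)$. The washout time is finite and exponential in $N$. Thus $L^{(t)}\to0$, although its kernel limit tends to $l>0$. The limits in $t$ and $N$ do not commute.
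- **Fixed input dimension.** Fix $d\ge2$ and let $K=b\log N$ with $0<b<d/40$. The washout time is then $N^{\kappa b+o(1)}$.

The exponent in (6) is about $0.20\,Nl$. The residual distance of the kernel therefore sets the lifetime of chaos in the finite reservoir.

### B. Frontier at finite size

For a washout budget of $T$ steps, define

$$\sigma_T=\frac2\pi\sqrt{\frac{\kappa N}{\log T}}.\tag{7}$$

**Proposition 2.** *Let $N\to\infty$ with $\log\log N\ll\log T\ll N$, and let $\sigma=\lambda\sigma_T$ for a fixed $\lambda>0$. Assume $d\ge2$ and $K\le\frac1{20}d\log\sigma$. With probability tending to one:*

- *if $\lambda>1$, all initial states have merged by time $T$;*
- *if $\lambda<1$, the two test trajectories have not merged by time $T$.*

The scale $\sqrt N$ agrees with the one-neuron criterion of [3]. Equation (7) adds the dependence on time and the constant.

### C. One-step law with fixed weights

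The main step is to show that the Poisson description holds at every pair of states the reservoir can occupy after a short transient.

For unit vectors $x,y$, put $z=N\|x-y\|^2/(4K)$. Let $H$ be the number of neurons on which their successors disagree. Write $\mathbb E_u$ for the average over the next input alone, with the weights fixed. We call the pair *$\delta$-regular* if, for all $\theta\in[0,1]$,

$$\log\mathbb E_u(1-\theta)^H\le-K\big(\theta\sqrt{\min(z,2)}-\delta\big),\tag{8}$$

$$\log\mathbb E_u(1-\theta)^H\ge-K\big(\theta\sqrt z+\delta\big)\quad\text{if }z\le2,\tag{9}$$

$$\mathbb E_uH\le K(\sqrt z+\delta)\quad\text{if }z\le9\Lambda^2.\tag{10}$$

Here $\Lambda=\log\sigma$ and $0^0=1$. Let $n=\lceil3\log\Lambda\rceil$.

**Proposition 3.** *For every $\delta>0$ there is $C_0$ such that, under (5), the following hold for all $t\le e^{2K}\Lambda^4$ with probability at least $1-\delta/K$.*

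- *The pair $(\mathbf x_1^{(t)},\mathbf x_2^{(t)})$ is $\delta$-regular.*
- *If $t>n$, at most $e^{9K\Lambda^3}$ states are reached at time $t$ from all initial conditions together. Every pair of them is $\delta$-regular and has $z\le9\Lambda^2$.*

The proof has two parts. First, every trajectory is close to a reference trajectory started only $n$ steps earlier, so its dependence on the older past has a short description. Second, each neuron disagrees on a thin slab of the input sphere. We show that independent slabs obey (8)–(10) reliably enough for a union bound over all these descriptions.

## IV. Discussion

In the range (5), the chaos of a sign reservoir is a transient, and the reservoir is stable in the sense of [2]. The kernel limit misses the end of this transient but determines its length. Adding neurons at fixed gain lengthens the washout exponentially. To keep its exponent fixed, the gain must grow like $\sqrt N$.

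We have not treated scalar inputs, moderate gains, or the range $K\gg d\log\sigma$. In the last case, one input seems to have too few degrees of freedom to produce a Poisson large deviation, so the exponent may change. We do not know whether merging occurs there. At fixed gain, Proposition 1 determines the exponent only up to a relative error that vanishes as the gain grows.

## Appendix A. Gaussian tools

It suffices to prove Propositions 1 and 3 along every parameter sequence with $\sigma,K\to\infty$, $d\ge2$ and $K\le d\Lambda/20$. Asymptotic notation refers to such a sequence, and inequalities hold far enough along it. The constants $c,C>0$ are absolute.

Write $W=\mathbf W_r/\sigma_r$ and $V=\mathbf W_i/\sigma_i$, and let $v_j$ be the rows of $V$. We denote inputs by $u$ and the uniform probability on the sphere by $\nu$. Note that

$$e^{2K}\le\sigma^{d/10},\qquad \log N=\log K+2\Lambda+O(1).$$

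### A. Standard estimates

**(F1)** For $m\le m'$, the singular values of an $m\times m'$ standard Gaussian matrix lie within $\sqrt m+s$ of $\sqrt{m'}$, except with probability $2e^{-s^2/2}$ [9].

**(F2)** If $E$ is a subspace of dimension at most $d/2$, then $\nu\{\operatorname{dist}(u,E)\le\varrho\}\le(3\varrho)^{d/2}$. This follows from [10, Lemma 2.2].

**(F3)** For $m<d$, the first $m$ coordinates of $\sqrt d\,u$ have density

$$\frac{\Gamma(d/2)}{(\pi d)^{m/2}\,\Gamma((d-m)/2)}\Big(1-\frac{\|\zeta\|^2}d\Big)^{(d-m-2)/2}.$$

It is at least $(4\pi)^{-m/2}e^{-\|\zeta\|^2}$ when $m\le d/2-2$ and $\|\zeta\|^2\le d/2$. The case $m=1$ gives $\nu\{v\cdot u\in I\}\le C(\sqrt d\,|I|/\|v\|)^{1/2}$ for every interval $I$ and every $d\ge2$.

**(F4)** If a martingale starts at zero, has increments bounded by $\chi$, and has total conditional variance at most $w$, then $\mathbb P(\max_j|M_j|\ge s)\le2\exp(-s^2/(2w+2\chi s))$ [11].

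### B. Typical weights

Let $\mathcal W$ be the event that, for every $m$, every $m\times m$ submatrix of $W$ has norm at most $5\sqrt{m\log(eN/m)}$. By (F1) with $s^2=6m\log(eN/m)$, it fails with probability $O(1/N)$.

We distinguish two cases and define an event $\mathcal V$ in each.

*Case I: $K\le\sigma^{1/100}$.* Let $\mathcal V$ be the event that $\|v_j\|\ge\sigma^{-1.4}\sqrt d$ for all $j$. By the chi-square Chernoff bound, each row violates this with probability at most $e\sigma^{-2.8}$. Here $N=O(\sigma^{2.01})$.

*Case II: $K>\sigma^{1/100}$.* Now $N\le K^{O(1)}$ and $d\ge20K/\Lambda=K^{1-o(1)}$, so $\Lambda$ and $\log N$ are $d^{o(1)}$. Let $\mathcal V$ be the event that:

- $|v_i\cdot v_j|\le d^{2/3}$ for all $i\ne j$;
- every set of at most $K/\Lambda^3$ rows has singular values in $[\sqrt d/2,\,2\sqrt d]$.

There are $e^{O(K/\Lambda^2)}=e^{o(d)}$ such sets. By Bernstein's inequality and (F1), $\mathcal V$ fails with probability at most $2N^2e^{-cd^{1/3}}+e^{-cd}$.

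In both cases, $\mathbb P(\mathcal W\cap\mathcal V)=1-o(1/K)$.

### C. Adaptive queries

The next lemma is the usual Gaussian conditioning argument [12], [8].

**Lemma 1.** *Fix the inputs, and let $D\le N$. Suppose that each of $q_1,\dots,q_D\in\mathbb R^N$ is a measurable function of $V$ and of the images under $W$ of the preceding vectors. Then there is a matrix $E$ with $D$ orthonormal columns, whose range contains all the $q_i$, such that $\Xi=WE$ is standard Gaussian and independent of $V$.*

*Proof.* Build the columns $e_i$ by Gram–Schmidt. If $q_i$ lies in the preceding span, use instead the first coordinate vector outside that span. Given $V,We_1,\dots,We_{i-1}$, the vector $e_i$ is determined, and $W$ is still standard Gaussian on the orthogonal complement of $e_1,\dots,e_{i-1}$. Hence $We_i$ is conditionally standard Gaussian. ∎

Every $q$ in the span satisfies $Wq=\Xi\alpha$ with $\alpha=E^\top q$. The coefficient $\alpha$ is random, so we take union bounds over nets of mesh $N^{-2}$.

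We always have $D\le2n+2$. A net for one or two coefficient vectors in the unit ball then has size $N^{O(n)}=e^{o(K\Lambda^2)}$. On $\mathcal W$, rounding $\alpha$ changes each coordinate of $\Xi\alpha$ by at most $5N^{-3/2}$.

## Appendix B. Technical results for random slabs

Call an event *negligible* if its probability is $O(e^{-K\Lambda^4})$.

Let $a_j\sim\mathcal N(0,s^2)$ and $b_j\sim\mathcal N(0,zK/N)$, with $s\le1$ and $z\le9\Lambda^2$. All these variables are independent of each other and of $V$. Put $\omega_0=1/(\sigma\Lambda)$, and for $|\omega|\le2\omega_0$ define

$$S_j^\omega=\{u:|\sigma v_j\cdot u+a_j|\le|b_j|+\omega\},\qquad H^\omega=\sum_{j=1}^N\mathbf 1_{S_j^\omega}.$$

**Lemma 2.** *Fix $\theta\in[0,1]$ and $\omega=\pm\omega_0$. On $\mathcal V$, outside a negligible event,*

$$\int H^\omega\,d\nu\le K\sqrt z+o(K),\tag{11}$$

*and, if $z\le3$,*

$$\log\int(1-\theta)^{H^\omega}d\nu=-\theta K\sqrt z+o(K).\tag{12}$$

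*The estimates are uniform in $s$ and $z$.*

The rest of this appendix proves the lemma.

### A. Adding one slab at a time

We add the constraints sequentially, as in the analysis of the perceptron [13]. Allow any $|\omega|\le2\omega_0$, and assume that $z\le3$ or $\theta=0$. The choice $\theta=0$ will give (11).

Write $S_j=\{u:v_j\cdot u\in I_j\}$, and let $p_j$ be the standard Gaussian measure of the interval $I_j$. Expanding the density of $\mathcal N(0,\sigma^2+s^2)$ at zero gives

$$\mathbb Ep_j=\frac{2\,\mathbb E|b_j|}{\sqrt{2\pi}\,\sigma}\big(1+O(\sigma^{-2})\big)+O(\omega_0/\sigma)=\frac KN\big(\sqrt z+o(1)\big).$$

Also $p_j\le(|b_j|+2\omega_0)/\sigma$, so $p_j$ has sub-Gaussian norm $O(\Lambda/\sigma^2)$. The sum of the $p_j$ deviates from its mean by $K/\Lambda$ with probability at most $2e^{-cK\sigma^2/\Lambda^4}$. We may therefore condition on values of all $a_j,b_j$ for which

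$$P:=\sum_jp_j=K\sqrt z+o(K).$$

In particular, $\theta P\le1.8K$ and $P\le4K\Lambda$.

Starting from a function $0\le Y_0\le1$ on the sphere, reveal the rows $v_j$ in order and set

$$Y_j=Y_{j-1}(1-\theta\mathbf 1_{S_j}),\qquad Z_j=\int Y_j\,d\nu,\qquad X_j=\frac1{Z_{j-1}}\int_{S_j}Y_{j-1}\,d\nu.$$

Then $Z_j=Z_{j-1}(1-\theta X_j)$. Since $v_j\cdot u$ is standard Gaussian for every unit vector $u$, we have $\mathbb E[X_j\mid\text{past}]=p_j$.

Let $\chi=\sigma^{-1/8}$ and $\tilde X_j=X_j\mathbf 1\{X_j\le\chi\}$. The martingale

$$M_j=\sum_{i\le j}\big(\tilde X_i-\mathbb E[\tilde X_i\mid\text{past}]\big)$$

has increments bounded by $\chi$ and total conditional variance at most $\chi P$. The same holds after stopping. It remains to control the rows with $X_j>\chi$.

### B. Case I

Take $Y_0=1$. Here $K\Lambda^4\le\sigma^{0.02}$. The probability that some $|b_j|$ exceeds $\sigma^{-0.8}$ is at most $2Ne^{-c\sigma^{0.4}/\Lambda^2}$, which is negligible. We may thus assume $|I_j|\le3\sigma^{-1.8}$ for all $j$.

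Put $\bar Z_j=\exp(-\theta\sum_{i\le j}p_i)\ge e^{-2K}$ and $k=\lceil\sqrt\sigma\rceil$. We claim that, for every fixed set $S$,

$$\mathbb E\Big(\bar Z_j^{-1}\int_SY_j\,d\nu\Big)^k\le\big(2\nu(S)+6\sigma^{-0.3}\big)^k.\tag{13}$$

Expand the left side as an integral over $u^1,\dots,u^k\in S$. Call a point *far* if it is more than $1/\sigma$ away from the line through each earlier point. Two far points both belong to $S_i$ with probability at most $p_i|I_i|\sigma$.

Suppose there are $k'$ far points. Apply $\prod(1-x_r)\le1-\sum x_r+\sum_{r<r'}x_rx_{r'}$, valid for $x_r\in[0,1]$, to each independent row. This gives

$$\mathbb E\prod_{r\text{ far}}Y_j(u^r)\le\bar Z_j^{k'}\exp\big(3k'kP\sigma^{-0.8}\big)\le(2\bar Z_j)^{k'}.$$

For the other points use $Y_j/\bar Z_j\le e^{2K}$. By (F2), each is confined to a set of measure at most $k(3/\sigma)^{d/2}$, and

$$e^{2K}k(3/\sigma)^{d/2}\le k(3\sigma^{-0.8})^{d/2}\le6\sigma^{-0.3}.$$

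Integrating in the order $u^k,\dots,u^1$ proves (13).

Let $D_j$ be the event that $\|v_j\|\ge\sigma^{-1.4}\sqrt d$ and $\int_{S_j}Y_{j-1}d\nu>\chi\bar Z_{j-1}/2$. The first condition gives $\nu(S_j)\le C\sigma^{-0.2}$ by (F3). Since $S_j$ is independent of $Y_{j-1}$, (13) yields $\mathbb P(D_j)\le e^{-k}$.

By Markov's inequality, outside a negligible event, no $D_j$ occurs and every $\mathbb P(D_j\mid\text{past})$ is at most $N^{-2}$.

Stop at the first $j$ with $Z_j<\bar Z_j/2$. Up to and including that step, on $\mathcal V$, we have $X_j=\tilde X_j$ and

$$0\le p_j-\mathbb E[\tilde X_j\mid\text{past}]\le N^{-2}+e\sigma^{-2.8}.$$

These errors sum to $o(1)$. By (F4), $\max_j|M_j|\le0.1$ except with the negligible probability $2e^{-c\sigma^{1/8}/(K\Lambda)}$. Then $\sum X_j^2\le\chi(P+1)=o(1)$, and so

$$|\log Z_j-\log\bar Z_j|\le0.1+o(1).$$

The process therefore never stops, and (12) follows. For $\theta=0$ we have $X_j=\nu(S_j)$, so $\sum X_j\le P+0.1$ gives (11).

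### C. Case II

Here $N$ can be arbitrarily large compared with $\sigma$, so some slabs may be wide.

*Wide rows.* Call $j$ *wide* if $|b_j|>\Lambda^6/\sigma$ or $|a_j|>\sigma$, and *narrow* otherwise. Before conditioning, a row is wide with probability at most $e^{-\Lambda^9}$. Let

$$Q=\sum_{j\text{ wide}}\Big(1+\frac{a_j^2+b_j^2}{\sigma^2}\Big).$$

By Cauchy–Schwarz, $\mathbb Ee^{\Lambda^8Q}\le(1+2e^{\Lambda^8-\Lambda^9/2})^N\le e^K$. Thus $Q\le K/\Lambda^3$ outside a negligible event, and we include this in the conditioning.

Put $t_j=1+(|a_j|+|b_j|)/\sigma$ and

$$U=\{u:\ v_j\cdot u\in[t_j,t_j+1]\text{ for every wide }j\}.$$

On $U$, every wide row satisfies $\sigma v_j\cdot u+a_j\ge|b_j|+\sigma$.

Let $m\le Q$ be the number of wide rows. On $\mathcal V$, the set $U$ constrains the projection of $\sqrt d\,u$ on their span to a region of volume at least $2^{-m}$. Squared norms in that region are at most $CQ=o(d)$. By (F3),

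$$\nu(U)\ge e^{-CQ}=e^{-o(K)}.$$

*Narrow rows.* Condition on wide rows for which this bound holds. Run the process on the narrow rows only, with $Y_0=1$ or $Y_0=\mathbf 1_U$. Whenever $X_j>\chi$, *skip* that row by setting $Y_j=Y_{j-1}$. Stop if $Z_j<e^{-2K}$.

Before stopping, the probability measure $\mu=Y_{j-1}\nu/Z_{j-1}$ has density at most $e^{2K}$. Let $r=\lfloor d/2\rfloor$. Successive Gaussian conditioning gives

$$\mathbb E[X_j^r\mid\text{past}]\le\int\prod_{i=1}^r\min\Big\{1,\frac{|I_j|}{\operatorname{dist}(u^i,\operatorname{span}(u^1,\dots,u^{i-1}))}\Big\}\,d\mu^{\otimes r}.$$

Integrate in reverse order, splitting at distance $1/\sigma$. Since $|I_j|\le3\Lambda^6/\sigma^2$, (F2) bounds each integral by

$$\sigma|I_j|+e^{2K}(3/\sigma)^{d/2}\le\sigma^{-1/2}.$$

Each row is therefore skipped with conditional probability at most $\sigma^{-3r/8}\le\sigma^{-d/6}$.

The probability of at least $m_0$ skips is at most $(N\sigma^{-d/6})^{m_0}\le\sigma^{-dm_0/7}$. Outside a negligible event, the set $F$ of skipped rows thus has at most $m_0=\lceil\Lambda^5\rceil$ elements, and is empty if $d\ge K\Lambda^4$.

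Truncation changes the sum of conditional means by at most $N\sigma^{-d/6}=o(1)$. By (F4), $\max_j|M_j|\le K/\Lambda$ outside a negligible event. Hence, at every step,

$$\log Z_j=-\theta\sum_{i\le j,\ i\text{ narrow}}p_i+o(K).$$

The process never stops. The wide rows contribute at most $m=o(K)$ to $P$, so the final function $Y$ satisfies

$$\log\int Y\,d\nu=-\theta K\sqrt z+o(K).\tag{14}$$

With $Y_0=1$, we have $Y\ge(1-\theta)^{H^\omega}$, which gives the upper bound in (12). With $\theta=0$ as well, the omitted rows contribute at most $m+m_0=o(K)$ to $\int H^\omega d\nu$. This gives (11).

*Skipped rows.* For the lower bound in (12), take $Y_0=\mathbf 1_U$ and run the process with the larger margin $\omega+\omega_0$. If $F$ is empty, (14) suffices. Otherwise $d<K\Lambda^4$, and we move each point slightly so that it leaves the skipped slabs.

Let $\Delta=5\Lambda^6/\sigma$. For $G\subset F$, let $w_G$ be the vector in the span of $(v_j)_{j\in F}$ with $\sigma v_j\cdot w_G=\Delta\mathbf 1\{j\in G\}$ for all $j\in F$. On $\mathcal V$, its coefficients on these rows have $\ell^1$ norm at most $4m_0\Delta/(\sigma d)$, and

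$$\|w_G\|\le\frac{2\sqrt{m_0}\,\Delta}{\sigma\sqrt d},\qquad|\sigma v_i\cdot w_G|\le4m_0\Delta d^{-1/3}=o(\omega_0)\quad(i\notin F).$$

Given $u\in U$, choose $G=\{j\in F:|\sigma v_j\cdot u+a_j|\le2\Lambda^6/\sigma\}$. Then $|\sigma v_j\cdot(u+w_G)+a_j|\ge2\Lambda^6/\sigma$ for every $j\in F$.

Set $u'=(u+w_G)/\|u+w_G\|$. If $u'\in S_i^\omega$, then

$$|\sigma v_i\cdot(u+w_G-u')|\le\|w_G\|\,(|a_i|+|b_i|+1).$$

This is $o(\omega_0)$ for a narrow row. It is $o(1)$ for a wide row, because $Q\le d$. It follows that $u'$ lies in no wide or skipped slab. For every other row, $u'\in S_i^\omega$ implies $u\in S_i^{\omega+\omega_0}$. Thus

$$(1-\theta)^{H^\omega(u')}\ge Y(u).$$

For fixed $G$, the map $u\mapsto u'$ is a bijection of the sphere with Jacobian

$$\frac{1+u\cdot w_G}{\|u+w_G\|^d}=e^{O(d\|w_G\|)}=e^{o(K)},$$

where we used $d<K\Lambda^4$. There are at most $2^{m_0}=e^{o(K)}$ choices of $G$. Integrating and using (14) completes the proof of Lemma 2. ∎

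## Appendix C. Technical results for fixed weights

We prove Proposition 3, working on $\mathcal W\cap\mathcal V$. The inputs can be fixed throughout. Put $B=\lceil K\Lambda^2\rceil$.

### A. Confinement of all trajectories

Fix $n<t\le e^{2K}\Lambda^4$. Start a reference trajectory at time $t-n$ from $\hat x_0=N^{-1/2}(1,\dots,1)$. Let $\hat x_s$ and $\hat h_s=W\hat x_s+\sigma Vu_{t-n+s}$ be its states and fields.

We claim that, except with probability $e^{-B/2}$, for all $s<n$ and all integers $r\ge B$,

$$\#\{j:|\hat h_{s,j}|\le\sigma r/(10N)\}<r.\tag{15}$$

Apply Lemma 1 to the reference states. For a fixed net point $\alpha$, the coordinates of $\Xi\alpha+\sigma Vu$ are independent Gaussians of variance at least $\sigma^2$. At least $r$ of them have modulus at most $\sigma r/(8N)$ with probability at most $(e/8)^r\le e^{-r}$. The net has size $e^{o(B)}$, and the gap between the two thresholds absorbs the rounding error. A union bound proves the claim. A further union bound over $t$ leaves a failure probability $o(1/K)$.

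Now let $x\in\{\pm N^{-1/2}\}^N$ differ from $\hat x_s$ in at most $m$ coordinates, with $4B\le m\le N$. Wherever their successors disagree, $|\hat h_{s,j}|\le|(W(x-\hat x_s))_j|$. If this happens at $2r$ coordinates, with $B\le r\le m/2$, then (15) and $\mathcal W$ give

$$r\Big(\frac{\sigma r}{10N}\Big)^2\le25\,m\log\frac{eN}m\cdot\frac{4m}N.$$

Hence $r^3\le CK\Lambda m^2=o(Bm^2)$. The successors must therefore differ in at most

$$m'=\max\{4B,(Bm^2)^{1/3}\}$$

coordinates, since otherwise $r=\lfloor m'/2\rfloor$ gives a contradiction.

Every trajectory lies in $\{\pm N^{-1/2}\}^N$ at time $t-n\ge1$, and $(N/B)^{(2/3)^n}\le4$. Iterating from $m=N$ shows that every state at time $t$ differs from $\hat x_n$ in at most $4B$ coordinates. There are at most $(eN/4B)^{4B}\le e^{9K\Lambda^3}$ such states, and any two have $z\le9\Lambda^2$.

### B. Regularity

Fix $t$ and two sets of at most $4B$ coordinates. Let $x,y$ be obtained from $\hat x_n$ by flipping these sets. Lemma 1 applies to $\hat x_0,\dots,\hat x_{n-1},x,y$. Write

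$$W\frac{x+y}2=\Xi\alpha,\qquad W\frac{x-y}2=\Xi\beta.$$

Since $x,y$ are unit vectors, $\alpha\perp\beta$, $\|\alpha\|\le1$ and $\|\beta\|^2=zK/N$. Apart from ties, neuron $j$ disagrees after input $u$ exactly when

$$|\sigma v_j\cdot u+(\Xi\alpha)_j|<|(\Xi\beta)_j|.$$

Take a net inside the set of orthogonal pairs with $\|\alpha\|\le1$ and $z\le9\Lambda^2$. At a fixed net point, $a=\Xi\alpha$ and $b=\Xi\beta$ have the law assumed in Lemma 2.

The rounding error is below $\omega_0$, so at a nearest net point

$$H^{-\omega_0}\le H\le H^{\omega_0}.$$

Lemma 2 then gives (9), (10), and (8) for $z\le2$. If $z>2$, first shrink $\beta$ to the size corresponding to $z=2$. This can only decrease $H$, so (8) holds in that case too. By monotonicity in $\theta$, a finite grid of values of $\theta$ suffices.

The number of choices of time, flipped sets, net point and grid value is $e^{O(K\Lambda^3)}$. Each choice fails with probability $O(e^{-K\Lambda^4})$, so the total failure probability is $o(1/K)$.

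For $t\le n$, apply Lemma 1 directly to the first $2n+2$ states of the two test trajectories, and argue in the same way. This proves Proposition 3. ∎

## Appendix D. Technical results for the washout time

We follow the classical exit-time scheme [14]. By Proposition 3, we may let $\delta\to0$ slowly enough that its conclusions hold with probability $1-o(1/K)$. "Regular" now refers to this $\delta$. Regularity of the current pair is determined by the weights and past inputs, and the next input is independent of both.

### A. Lower bound

Let $z_t=NL^{(t)}/(4K)$, so that $z_0\ge1$. For a regular pair with $z_t\ge a$ and $a\le1$, (8) and Markov's inequality with $1-\theta=b/\sqrt a$ give

$$\mathbb P_u(z_{t+1}\le b)\le e^{-K(J(a,b)-\delta)}.\tag{16}$$

The bound is trivial when $b\ge\sqrt a$.

Choose $\eta\in(0,1/2)$ with $J(1,1-\eta)+\sqrt\eta\le\varepsilon/2$. A sequence of zero action satisfies $z_{s+1}\ge\sqrt{z_s}$, so it cannot stay long in $[\eta,1-\eta]$. By compactness and concatenation, there is an $M$ such that every sequence of $M$ points in this interval has action at least $1$.

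Let $t$ be the first time with $z_t<\eta$. Consider the values $\min(z_s,1)$ for $\max(0,t-M)\le s\le t$.

- If one of them is at least $1-\eta$, prepend $1$ and append $0$ to the segment starting there. By (4), that segment has action at least $\kappa-\varepsilon/2$.
- Otherwise, $M$ consecutive values lie in $[\eta,1-\eta]$, and the action is at least $1\ge\kappa$.

For a fixed $t$, partition $[0,1]$ into short intervals and apply (16) along each sequence of intervals. Since $M$ is fixed and $J$ is uniformly continuous, a window of regular pairs has action at least $\kappa-\varepsilon/2$ with probability at most $e^{-K(\kappa-\varepsilon/2-o(1))}$.

Summing over $t\le e^{(\kappa-\varepsilon)K}$ proves the lower bound in (6), with failure probability $o(1/K)$.

### B. Upper bound

Fix $a,b\ge0$ and $\eta>0$. Uniformly over regular pairs with $z\le\min(a,2)$,

$$\mathbb P_u\big(H\le(b+\eta)K\big)\ge e^{-K(J(a,b)+o(1))},\qquad\mathbb P_u(H=0)\ge e^{-K(J(a,0)+o(1))}.\tag{17}$$

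The second bound is (9) with $\theta=1$. For the first, pass to a subsequence along which $z\to z_\infty$. If $b=0$ or $z_\infty=0$, it follows from (9) in the same way.

Suppose that $0<b<\sqrt{z_\infty}$. By (8) and (9),

$$K^{-1}\log\mathbb E_ue^{sH}\to\sqrt{z_\infty}\,(e^s-1)\qquad(s<0).$$

Tilt the law of $H$ by $e^{sH}$, with $e^s=b/\sqrt{z_\infty}$. Chernoff bounds on both sides of $s$ show that $H/K\to b$ in probability under the tilted law. Undoing the tilt gives the exponent $J(z_\infty,b)\le J(a,b)$. If $b\ge\sqrt{z_\infty}>0$, apply this argument to values increasing to $\sqrt{z_\infty}$. This proves (17).

The sequence $2,2^{1/2},2^{1/4},\dots$ has zero action and tends to $1$. We can therefore choose $a_0=2,a_1,\dots,a_M=0$ and $\eta>0$, with $a_i+\eta\le2$ for $i\ge1$, such that

$$\sum_{i<M}J(a_i+\eta,a_{i+1})\le\kappa+\varepsilon/2.$$

Follow any pair of states from time $n+1$. Declare it *finished* as soon as it merges, is irregular, or has $z>9\Lambda^2$, and set $z=0$ from then on.

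Divide time into attempts of $n+M$ steps, and condition on the past at the start of an attempt. By (10) and Jensen's inequality, $\mathbb Ez_{s+1}\le\sqrt{\mathbb Ez_s}+\delta$. After $n$ steps,

$$\mathbb Ez\le(1+\delta)^2(9\Lambda^2)^{2^{-n}}=1+o(1),$$

so $z\le2$ with probability at least $1/3$. Applying (17) along $a_0,\dots,a_M$ shows that each attempt finishes the pair with conditional probability at least

$$\varpi=e^{-K(\kappa+\varepsilon/2+o(1))}.$$

On the event of Proposition 3, there are at most $e^{18K\Lambda^3}$ pairs at time $n+1$. After $\lceil19K\Lambda^3/\varpi\rceil$ attempts, all are finished except with probability $e^{-K\Lambda^3}$. The elapsed time is at most

$$\Lambda^4e^{(\kappa+\varepsilon)K}\le\Lambda^4e^{2K}.$$

Up to that time, Proposition 3 allows a pair to finish only by merging. This proves the upper bound in (6).

### C. Almost sure washout and the frontier

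By (6), outside a set of weights of probability at most $1/K$, an input block of some fixed length merges all states with positive probability. Disjoint blocks are independent, so almost surely one of them does. This completes the proof of Proposition 1.

For Proposition 2, the choice $\sigma=\lambda\sigma_T$ gives $\kappa K=\lambda^{-2}\log T$. The assumptions imply $\sigma,K\to\infty$ and $\Lambda^4=T^{o(1)}$. By (6), both $\tau$ and $\tau_*$ equal $T^{\lambda^{-2}+o(1)}$ with probability tending to one. ∎
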